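# A SHORT PROOF OF THE PERTURBATION AND GENERICITY THEOREMS FOR A MULTIPLIER EMBEDDING

Claude

*Autonomous unpublished manuscript*

Bouza Allende and Guddat embedded a nonlinear program with $C^3$ data into a one-parametric problem modelled on the multipliers method. Their main result concerns its generalized critical points with $0<t<1$. For almost every quadratic perturbation of the objective and affine perturbation of the constraints, each such point is of Jongen–Jonker–Twilt Type 1, 2, 3 or 4, unless one multiplier takes an exceptional value. We give a short proof, in which all auxiliary variables are eliminated in closed form and Sard's theorem is applied to explicit unconstrained families. Their assumption of at least two equality constraints is not needed. We also prove their genericity theorem: among the programs without exceptional points, regularity on $0<t<1$ is generic.

*Keywords:* Jongen–Jonker–Twilt regularity, multiplier embedding, fold, Sard's theorem

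*Classification:* 90C31, 49M30

## 1. INTRODUCTION

Consider the program

$$(P)\qquad \min\{f(x)\mid h(x)=0,\ g(x)\ge 0\},$$

identified with its data $(f,h,g)\in C^3(\mathbb R^n,\mathbb R^{1+m+s})$. An embedding joins $P$ to an easy problem through a family $\Phi(P)(t)$, $t\in[0,1]$, whose generalized critical points are then traced numerically. Path-following methods require these points to belong to the five types of Jongen, Jonker and Twilt [10]. The family is then called *JJT-regular*.

Arbitrary families are generically JJT-regular [10], and become so under almost every linear-quadratic perturbation [7, 11]. These theorems do not apply to an embedding, where only $P$ may be perturbed. Penalty embeddings were treated in [6], and the multiplier embeddings of [5] were studied for equality constraints in [2]. Bouza Allende and Guddat [3] then proposed a multiplier embedding that also handles inequalities. They obtained a perturbation theorem and a genericity theorem for it [3, Theorems 4.5 and 4.8], both for $0<t<1$ and subject to a condition (A2) on one multiplier. Their proof stratifies the Hessian of the full Lagrangian by rank and checks a large Jacobian for each configuration of active constraints and vanishing multipliers. We know of no other proof.

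Here both theorems are proved with neither device. Under (A2), completing the square removes the auxiliary variables and leaves three families of the form

$$f(x)+\text{a function of }(x,t)\text{ that does not depend on }f.$$

One lemma on such families gives Types 1, 2 and 3. The points where the constraint gradients are dependent come from the critical points of a single function of $x$, and they are generically of Type 4. No result of [3] is used.

Several ingredients are borrowed. Completing the square is the usual computation for augmented Lagrangians [1]. Lemma 4.1 is a finite-parameter form of the classical birth–death theorem for families of functions, see Cerf [4]. Lemma 4.4 is a local form of the openness theorem of [10]. From [3] we keep two ideas: for Type 4 the constraints are perturbed before the objective, and for genericity $(0,1)$ is exhausted by compact intervals.

Section 2 fixes the definitions, Section 3 reduces the embedding, and Section 4 proves the two theorems.

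## 2. PRELIMINARY ASPECTS AND NOTATIONS

### Notations

The Euclidean norm is written $|\cdot|$. A set is *generic* if it is a countable intersection of open dense sets. The space of programs carries the strong $C^3$ topology [9].

We use Sard's theorem [9]: the critical values of a $C^\kappa$ map from a $\nu$-dimensional manifold to $\mathbb R^l$ form a null set if $\kappa>\max\{0,\nu-l\}$. We also use its parametric form: if $0$ is a regular value of a $C^1$ map $G(x,q)\in\mathbb R^n$ on an open subset of $\mathbb R^n\times\mathbb R^l$, then it is a regular value of $G(\cdot,q)$ for almost every $q$.

### Families of functions

Let $\Lambda(\xi,t)$ be $C^3$, with $t$ scalar, and put $\Delta=\det\nabla^2_\xi\Lambda$. A zero of $\nabla_\xi\Lambda$ is a *stationary point*. It is called

- *non-degenerate* if $\Delta\ne0$;
- a *fold* if the Jacobian $D\nabla_\xi\Lambda$ with respect to $(\xi,t)$ has full rank, and $t$ has a non-degenerate critical point there on the $C^2$ curve of stationary points;
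- *elementary* if it is non-degenerate or a fold.

These notions are unchanged if $\Lambda$ is divided by $t>0$.

The signed maximal minors of $D\nabla_\xi\Lambda$ form a $C^1$ vector field $X$. It is non-zero exactly where the rank is full, it is tangent to the stationary curve, and its $t$-component is $\pm\Delta$. Hence a stationary point is elementary if and only if

$$(\Delta,\ D\Delta\cdot X)\ne(0,0).\tag{1}$$

This is an open condition on the derivatives of $\Lambda$ up to order three.

**Lemma 2.1.** Let $\Lambda(x,\eta,t)$ and $\eta(x,t)$ be $C^3$. Suppose that $\nabla_\eta\Lambda=0$ and $\nabla_\eta^2\Lambda$ is non-singular on the graph of $\eta$. Then $(x,t)$ is stationary, non-degenerate or a fold for $\psi(x,t)=\Lambda(x,\eta(x,t),t)$ if and only if $(x,\eta(x,t),t)$ is so for $\Lambda$.

*Proof.* On the graph, $\nabla_x\psi=\nabla_x\Lambda$, and near the graph $\nabla_\eta\Lambda$ has no other zeros. So the stationary sets correspond locally, with $t$ preserved. By implicit differentiation, $\nabla_x^2\psi$ and $D\nabla_x\psi$ are the Schur complements of $\nabla^2_\eta\Lambda$ in $\nabla^2_{x,\eta}\Lambda$ and $D\nabla_{x,\eta}\Lambda$. So the rank conditions correspond too. □

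### The types of Jongen, Jonker and Twilt

We need only problems

$$\min\{\bar f(y,t)\mid \bar h(y,t)=0,\ \bar g(y,t)\ge0\}$$

with one inequality, fewer equalities than variables, and $D_y\bar h$ of full rank. Type 5 does not occur for them.

A feasible $(y,t)$ is a *generalized critical (g.c.) point* if the $y$-gradients of $\bar f$ and of the active constraints are linearly dependent. It is a *critical point* if in addition the active constraint gradients are independent (LICQ). Put

$$L=\bar f+\alpha^T\bar h+\delta\bar g,\qquad L^0=L|_{\delta=0},$$

regarded as families in $(y,\alpha,\delta)$ and $(y,\alpha)$. A critical point has unique multipliers $(\alpha,\delta)$, where $\delta=0$ if $\bar g>0$. It gives a stationary point of $L^0$ if $\delta=0$, and of $L$ if $\bar g=0$.

Under LICQ, the Hessian in variables and multipliers has the same nullity as the $y$-Hessian restricted to the tangent space. The definitions of [8, 10] therefore read as follows.

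**Type 1 (Type 3).** LICQ holds. Either $\bar g>0$ and the point is non-degenerate (a fold) for $L^0$, or $\delta\ne0$ and it is non-degenerate (a fold) for $L$.

**Type 2.** LICQ holds and $\bar g=\delta=0$. The point is non-degenerate for both $L^0$ and $L$, and $\bar g$ has non-zero derivative along the stationary curve of $L^0$.

**Type 4.** LICQ fails, so $\bar g=0$ and $\nabla_y\ell=0$ for some $\ell=\bar g+\alpha^T\bar h$. Let the columns of $W$ be a basis of $\ker D_y\bar h$, and put $B=W^T\nabla_y^2\ell\,W$ and $e=W^T\nabla_y\bar f$. Then

$$\partial_t\ell\ne0,\qquad \det B\ne0,\qquad e^TB^{-1}e\ne0.\tag{2}$$

## 3. THE MULTIPLIER EMBEDDING AND ITS REDUCTION

Fix $p>0$. Let $\chi(\xi)=e^{1/\xi}$ for $\xi<0$ and $\chi(\xi)=0$ for $\xi\ge0$. Write

$$F=(h_1,\dots,h_m,\chi\circ g_1,\dots,\chi\circ g_s),\qquad N=|F|^2,\qquad \tau=1-t,\qquad r=t/\tau.$$

The variables of the embedding are $y=(x,u,z)$, where $u=(\lambda,\mu)$ and $z=(v,w)$ lie in $\mathbb R^{m+s}$. The problem $\Phi(P)(t)$ of [3] is

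$$\begin{aligned}\min\quad &\bar f=t\big(f(x)-u^TF(x)\big)+\tau\big(|x|^2-|u|^2\big)+|z|^2\\ \text{s.t.}\quad&\bar h=tF(x)+\tau z=0,\qquad \bar g=p-|y|^2\ge0.\end{aligned}$$

Unless stated otherwise, $0<t<1$. The condition of [3] on a critical point is

$$\text{(A2)}\qquad \tau+\delta\ne0.$$

A critical point that violates (A2) will be called *exceptional*. We also put

$$R(x,t)=p-|x|^2-r^2N(x),\qquad S=\{x:|x|^2=p\}.$$

Note that $N(x)=0$ implies $\nabla N(x)=0$.

### Points where LICQ fails

The equalities say that $z=-rF(x)$. So $(x,u)$ are coordinates on their solution set, in which $\bar f$ and $\bar g$ become

$$\phi=t(f-u^TF)+\tau(|x|^2-|u|^2)+r^2N,\qquad \gamma=R-|u|^2.$$

Define $\omega(x)=(p-|x|^2)/N(x)$ on the open set $\{N>0,\ |x|^2<p\}$.

**Proposition 3.1.** If LICQ fails at a feasible point, then $u=0$, $x$ is a critical point of $\omega$, and $r^2=\omega(x)$. Moreover $\partial_t\ell\ne0$, and in (2) one may take

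$$B=\nabla^2_{x,u}\gamma=\operatorname{diag}(N\nabla^2\omega,\,-2I),\qquad e=\nabla_{x,u}\phi.$$

*Proof.* Failure of LICQ means $\gamma=0$ and $\nabla_{x,u}\gamma=0$, that is, $u=0$, $R=0$ and $\nabla_xR=0$. If $N(x)=0$, the last equation gives $x=0$, whence $R=p\neq0$. So $N(x)>0$ and $|x|^2<p$. Since $R=N(\omega-r^2)$, we get $\omega=r^2$, $\nabla\omega=0$ and $\nabla_x^2R=N\nabla^2\omega$.

Let $W$ be the Jacobian of $(x,u)\mapsto(x,u,-rF(x))$. We have $\ell=\gamma$ on $\{\bar h=0\}$, and $\nabla_y\ell=0$ at the point. The chain rule then gives $B$, $e$ and $\partial_t\ell=\partial_t\gamma=-2rN/\tau^2\ne0$. □

### Critical points

The equations $\nabla_{u,z,\alpha}L=0$ are

$$2(\tau+\delta)u=-tF,\qquad \tau z=-tF,\qquad 2(1-\delta)z+\tau\alpha=0.\tag{3}$$

Under (A2) this is a non-singular linear system for $(u,z,\alpha)$. Substituting its solution in $L$ gives

$$\Psi(x,\delta,t)=tf+\tau|x|^2+r^2N+\delta R+\frac{t^2N}{4(\tau+\delta)},$$

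and at that solution

$$\bar g=\partial_\delta\Psi=R-\frac{t^2N}{4(\tau+\delta)^2}.\tag{4}$$

Where $N>0$ we have $\partial^2_\delta\Psi\ne0$. There (4) vanishes exactly when $R>0$ and $\tau+\delta=\pm\frac t2\sqrt{N/R}$. Inserting $\delta=0$ and these two values in $\Psi/t$, we obtain three $C^3$ families:

$$\begin{aligned}\psi_0&=f+\frac{\tau|x|^2+r^2N}{t}+\frac{rN}{4}&&\text{on }\mathbb R^n\times(0,1),\\ \psi_\pm&=f+\frac{\tau(|x|^2-R)+r^2N}{t}\pm\sqrt{NR}&&\text{on }\{N>0,\ R>0\}.\end{aligned}\tag{5}$$

For $\delta=0$, formula (4) reads $\bar g=p-|x|^2-\frac54r^2N$. Let $Z\subset\mathbb R^n\times(0,1)$ be the zero set of this function. On $Z$, its $t$-derivative is non-zero where $N>0$, and its $x$-gradient is $-2x\ne0$ where $N=0$. So $Z$ is a $C^3$ hypersurface, and it does not depend on $f$.

**Proposition 3.2.** Let $(y,t)$ be a critical point satisfying (A2).

(a) If $\delta=0$, then $(x,t)$ is stationary for $\psi_0$. It is non-degenerate (a fold) exactly when the corresponding point of $L^0$ is.

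(b) If $\bar g=0$ and $N(x)>0$, then $(x,t)$ is stationary for $\psi_+$ or $\psi_-$. It is non-degenerate (a fold) exactly when the corresponding point of $L$ is.

(c) If $\bar g=0$ and $N(x)=0$, then $x$ is a critical point of $f|_S$. If it is non-degenerate and $m=0$, then the corresponding point of $L$ is non-degenerate.

*Proof.* Use Lemma 2.1 to eliminate $(u,z,\alpha)$. This gives (a), and eliminating $\delta$ in the same way gives (b).

In (c), $(x,\delta,t)$ is stationary for $\Psi$, and $N(x)=0$, $\nabla N(x)=0$. So $(x,\delta)$ is stationary for $tf+\tau|x|^2+\delta(p-|x|^2)$, which is a Lagrangian of $tf$ on $S$. If $m=0$, then $DF(x)=0$ because $\chi'=0$ on $[0,\infty)$, and hence $\nabla^2N(x)=0$. The Hessian of $\Psi$ in $(x,\delta)$ then equals the Hessian of that Lagrangian. □

**Proposition 3.3.** The exceptional points are the points $y=(x,u,0)$, $t=4/(4+\theta)$, where $\theta>0$ and

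$$F(x)=0,\qquad |x|^2+|u|^2=p,\qquad \nabla f(x)-DF(x)^Tu+\theta x=0.\tag{6}$$

*Proof.* If $\delta=-\tau$, the inequality is active and (3) is equivalent to $F(x)=z=\alpha=0$. Then $\nabla_xL=0$ is the last equation of (6), with $\theta=4\tau/t$. Conversely, LICQ holds at all these points by Proposition 3.1. □

## 4. MAIN RESULTS

We start with the lemma that will be applied to the families (5).

**Lemma 4.1.** Let $\psi$ be $C^3$ on an open set $U\subset\mathbb R^n\times\mathbb R$, and let $Z\subset U$ be a $C^1$ hypersurface. For almost every $(a,b)\in\mathbb R\times\mathbb R^n$, all stationary points of

$$\psi(x,t)-\tfrac a2|x|^2+b^Tx$$

are elementary. Moreover, those in $Z$ are non-degenerate, and the stationary curve is transversal to $Z$.

*Proof.* The stationary set $\Gamma$ is given by $G(x,t,a)=(a,b)$, where

$$G(x,t,a)=\big(a,\ ax-\nabla_x\psi(x,t)\big)$$

is a $C^2$ map from dimension $n+2$ to dimension $n+1$. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $\nabla_x^2\psi$. On the open set $U_i$ where $\sigma_i$ is simple, it is $C^1$, and so is

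$$T_i:U_i\to\mathbb R^{n+1},\qquad T_i(x,t)=G\big(x,t,\sigma_i(x,t)\big).$$

By Sard's theorem, almost every $(a,b)$ is a regular value of $G$, of $G|_{Z\times\mathbb R}$ and of every $T_i$, and lies in none of the null sets $T_i(Z\cap U_i)$. Fix such a pair.

The first two properties say that the Jacobian of $\nabla_x\psi-ax$ with respect to $(x,t)$ has rank $n$ on $\Gamma$, and that the curve $\Gamma$ is transversal to $Z$.

At a degenerate point of $\Gamma$, the symmetric matrix $\nabla_x^2\psi-aI$ therefore has rank $n-1$. So $a=\sigma_i$ is a simple eigenvalue and $T_i(x,t)=(a,b)$. In particular the point is not in $Z$. Along $\Gamma$ we have

$$T_i=(a,b)+(\sigma_i-a)\,(1,x).$$

Since $DT_i$ is invertible at the point, $\sigma_i-a$ has non-zero derivative along $\Gamma$ there. Then so has $\Delta=\prod_l(\sigma_l-a)$, and (1) holds. □

For $q=(A,b,c,d)$, with $A$ symmetric, $b\in\mathbb R^n$, $c\in\mathbb R^{n\times(m+s)}$ and $d\in\mathbb R^{m+s}$, put

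$$P_q=\big(f+x^TAx+b^Tx,\ (h,g)+c^Tx+d\big).$$

**Theorem 4.2. (Perturbation Theorem)** Let $m,s\ge0$ and $P\in C^3(\mathbb R^n,\mathbb R^{1+m+s})$. For almost every $q$, every g.c. point of $\Phi(P_q)$ with $0<t<1$ is exceptional or of Type 1, 2, 3 or 4.

*Proof.* All functions below are formed from $P_q$. Each set of parameters that we discard is the projection of a finite union of locally closed sets (for folds, use (1)). It is thus $\sigma$-compact, and by Fubini's theorem we may freeze some parameters when showing that it is null.

*Step 1: points where LICQ fails.* Let $x$ lie in the domain of $\omega$, and choose $i$ with $F_i(x)\ne0$. Move $(c_i,d_i)$ in the direction $(\xi,-\xi^Tx)$, where $\xi\in\mathbb R^n$ is arbitrary. This leaves $N(x)$ fixed and changes $\nabla N(x)$ at the rate $2h_i(x)\xi$, or $2(\chi\chi')(g_{i-m}(x))\xi$ if $i>m$. The scalar factor is non-zero, because $\chi\chi'\ne0$ on $(-\infty,0)$. Since $p-|x|^2>0$, the derivative of $\nabla\omega(x)$ with respect to $(c,d)$ is onto. By the parametric Sard theorem, $\omega$ is a Morse function for almost every $(c,d)$.

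Fix such $(c,d)$, and fix $A$. By Proposition 3.1, LICQ fails at only countably many points, these points do not depend on $b$, and $B$ is non-singular at each. At each of them, $e^TB^{-1}e$ is a polynomial in $b$ with non-zero quadratic part $t^2b^T(N\nabla^2\omega)^{-1}b$. So for almost every $b$ they are all of Type 4.

*Step 2: the sphere.* By Sard's theorem for $(x,\theta)\mapsto-\nabla f(x)-\theta x$ on $S\times\mathbb R$, formed with $b=0$, the function $f|_S$ is Morse for almost every $b$. It then has finitely many critical points. If $m\ge1$, none of them is a zero of $h_1$, except for finitely many values of $d_1$. So for almost every $q$, case (c) of Proposition 3.2 occurs only if $m=0$, and it gives only non-degenerate points of $L$.

*Step 3: critical points satisfying (A2).* Write $A=A_0-\frac a2I$ with $A_0$ of trace zero, and freeze $A_0,c,d$. The remaining parameters add $-\frac a2|x|^2+b^Tx$ to each family in (5), and they change neither its domain nor $Z$. So the conclusion of Lemma 4.1 holds for $\psi_0,\psi_+,\psi_-$ for almost every $q$.

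By Proposition 3.2 and Step 2, a point with $\bar g>0$ is then elementary for $L^0$, and a point with $\delta\ne0$ is elementary for $L$. These points are of Type 1 or 3.

If $\bar g=\delta=0$, then $(x,t)\in Z$, so the point is non-degenerate for both $L^0$ and $L$. Along the stationary curve of $L^0$, $\bar g$ equals the defining function of $Z$. By transversality its derivative is non-zero, so the point is of Type 2. □

**Remark 4.3.** Theorem 4.2 is Theorem 4.5 of [3] without the hypothesis $m>1$. The statement printed there says "$t<1$" and "satisfy (A2) or". Its proof treats $0<t<1$ and the points that do satisfy (A2), so the alternative must be read as "violate (A2)". Both restrictions are necessary, because points of Types 1 and 3 are isolated for fixed $t$.

- For $t=0$ and $n\ge2$, all points $(x,0,0)$ with $x\in S$ are critical with $\delta=1$, whatever $P$ is.
- Let $n=m=s=2$, $f=0$, $h(x)=x$ and $g\equiv(1,1)$. For every small $q$, system (6) with $\theta=1$ determines small $x$ and $\lambda$, and leaves $\mu$ free on a circle. These exceptional points are of none of the types.

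We turn to genericity. Let $\mathcal R$ be the set of programs $P$ such that every g.c. point of $\Phi(P)$ with $0<t<1$ is exceptional or of Type 1–4. Let $\mathcal A$ be the set of programs with no exceptional point for $0<t<1$. Thus $\mathcal R\cap\mathcal A$ consists of the programs in $\mathcal A$ whose embedding is JJT-regular on $(0,1)$.

For $j\ge2$ put $I_j=[1/j,1-1/j]$. Let $\mathcal O_j$ be the set of programs whose g.c. points with $t\in I_j$ are all of Type 1–4, apart from critical points with $|\tau+\delta|<1/j$. Then $\mathcal R=\bigcap_j\mathcal O_j$.

Below, $P_i\to P$ means $C^3$ convergence on compact sets. It suffices to prove openness and density in this sense. Indeed, this topology is coarser than the strong one, and our sets depend only on the data near the ball $|x|^2\le p$. Multiplying $P_i-P$ by a fixed compactly supported cut-off, equal to $1$ near the ball, makes the convergence strong.

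We shall use twice that, if $P_i\to P$, any g.c. points of $\Phi(P_i)$ with $t\in I_j$ have a subsequence converging to a g.c. point of $\Phi(P)$. This holds because $|y|^2\le p$ and linear dependence passes to limits.

**Lemma 4.4.** Each $\mathcal O_j$ is open.

*Proof.* Suppose $P_i\to P\in\mathcal O_j$, and that $(y_i,t_i)$ witnesses $P_i\notin\mathcal O_j$. We may assume $(y_i,t_i)\to(y,t)$. If LICQ holds at the limit, it holds for large $i$ and the multipliers converge, so $|\tau+\delta|\ge1/j$. In every case, then, $(y,t)$ is of Type 1–4. We show that $(y_i,t_i)$ is also of Type 1–4 for large $i$, which is a contradiction.

If the limit is of Type 1 or 3, this follows from (1). If it is of Type 2, both Hessians stay non-singular and the derivative of $\bar g$ stays non-zero, so $(y_i,t_i)$ is of Type 1 or 2.

Let the limit be of Type 4. If LICQ fails at $(y_i,t_i)$, then (2) persists. Otherwise, in the coordinates $(x,u)$,

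$$\nabla\phi_i+\delta_i\nabla\gamma_i=0,\qquad \nabla\phi_i\to e\ne0,\qquad \nabla\gamma_i\to0.$$

So $|\delta_i|\to\infty$, and the tangent spaces $(\nabla\phi_i)^\perp$ tend to $e^\perp$. The restricted Hessians of the Lagrangians, divided by $\delta_i$, tend to $B|_{e^\perp}$. This form is non-singular because $e^TB^{-1}e\ne0$. Hence $(y_i,t_i)$ is of Type 1. □

Part (b) of the next theorem is Theorem 4.8 of [3]. It requires the approximating programs to stay in $\mathcal A$, a point that is not discussed there.

**Theorem 4.5. (Genericity Theorem)** For all $m,s\ge0$:

(a) $\mathcal R$ is generic in $C^3(\mathbb R^n,\mathbb R^{1+m+s})$;

(b) $\mathcal R\cap\mathcal A$ is generic in $\mathcal A$.

*Proof.* By Theorem 4.2, $\mathcal R$ is dense, and with Lemma 4.4 this gives (a). For (b), we must approximate a given $P\in\mathcal A$ by programs in $\mathcal O_j\cap\mathcal A$.

Adding $\varepsilon|x|^2$ to $f$ replaces $\theta$ by $\theta+2\varepsilon$ in (6). So we may assume that (6) has no solution with $\theta\ge0$. Compactness then gives:

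$(*)$ If $P_i\to P$ and $(x_i,u_i,\theta_i)$ solves (6) for $P_i$ with $\theta_i\ge0$, then $\theta_i\to\infty$. Since $\theta_ix_i$ is bounded, $x_i\to0$, and so $F(0)=0$.

If $F(0)\ne0$, then $P$ is interior to $\mathcal A$ by $(*)$, and the density of $\mathcal R$ finishes the proof. So let $F(0)=0$.

We may also assume $\nabla f(0)\ne0$. To see this, suppose $\nabla f(0)=0$. It is enough to show that adding a small term $b^Tx$ to $f$ creates no solution of (6) with $\theta\ge0$. Otherwise there are solutions $(x_i,u_i,\theta_i)$ for some $b_i\to0$, with $x_i\to0$, $u_i\to u$ and $\theta_ix_i\to\xi:=DF(0)^Tu$. From $F(x_i)=F(0)=0$ we get $\xi^Tx_i=o(|x_i|)$, whence

$$|\xi|^2=\lim\theta_i\,\xi^Tx_i=0.$$

Then $(0,u,0)$ solves (6) for $P$, a contradiction.

Now $\Phi(P)$ has no g.c. point with $x=0$. Such a point would satisfy LICQ by Proposition 3.1, and (A2) because $P\in\mathcal A$. Then (3) would give $y=0$ and $\alpha=0$, and $\nabla_xL=0$ would give $\nabla f(0)=0$. By compactness there is therefore $\rho>0$ such that no program sufficiently near $P$ has a g.c. point with $|x|\le2\rho$ and $t\in I_j$.

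Take $P_i\in\mathcal R$ with $P_i\to P$. Let $\zeta$ be smooth, equal to $0$ for $|x|\le\rho$ and to $1$ for $|x|\ge2\rho$, and put

$$P_i'=P+\zeta\,(P_i-P).$$

Then $P_i'\to P$. For large $i$, the g.c. points of $\Phi(P_i')$ with $t\in I_j$ lie in $|x|>2\rho$, where $P_i'=P_i$. So $P_i'\in\mathcal O_j$. Since $P_i'=P$ for $|x|\le\rho$, system (6) for $P_i'$ has no solution with $\theta\ge0$ and $|x|<\rho$. By $(*)$ it has no solution with $\theta\ge0$ at all for large $i$. So $P_i'\in\mathcal A$. □

## 5. CONCLUSIONS

For $0<t<1$, and away from the exceptional points, the regularity of the multiplier embedding is a question about functions of $x$. Types 1, 2 and 3 are governed by the families (5) and by $f|_S$, and Type 4 by the function $\omega$. This gives the perturbation and genericity theorems of [3] for any number of equality and inequality constraints. By Remark 4.3, neither $t=0$ nor the exceptional points can be included in the perturbation theorem.

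## REFERENCES

[1] D. P. Bertsekas: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York 1982.

[2] G. Bouza Allende and J. Guddat: A note on embeddings for the augmented Lagrange method. Yugosl. J. Oper. Res. 20 (2010), 183–196.

[3] G. Bouza Allende and J. Guddat: A new regular multiplier embedding. Kybernetika 49 (2013), 236–257.

[4] J. Cerf: La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie. Publ. Math. IHÉS 39 (1970), 5–173.

[5] D. Dentcheva, R. Gollmer, J. Guddat, and J.-J. Rückmann: Pathfollowing methods in nonlinear optimization, multipliers embedding. ZOR 41 (1995), 127–152.

[6] W. Gómez: On generic quadratic penalty embeddings for nonlinear optimization problems. Optimization 50 (2001), 279–295.

[7] W. Gómez, J. Guddat, H. Th. Jongen, J.-J. Rückmann, and C. Solano: Curvas críticas y saltos en la optimización no lineal. EMIS Monographs, 2000.

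[8] J. Guddat, F. Guerra, and H. Th. Jongen: Parametric Optimization: Singularities, Pathfollowing and Jumps. Teubner and John Wiley, Chichester 1990.

[9] M. Hirsch: Differential Topology. Springer, New York 1976.

[10] H. Th. Jongen, P. Jonker, and F. Twilt: Critical sets in parametric optimization. Math. Programming 34 (1986), 333–353.

[11] J.-J. Rückmann and K. Tammer: On linear-quadratic perturbations in one-parametric non-linear optimization. Systems Science 18 (1992), 37–48.
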